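\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\setcitestyle{aysep={}}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\tin}{\theta_{\mathrm{in}}}
\newcommand{\tout}{\theta_{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\noindent
{\LARGE\bf Co-modularity and Likelihood: a Short Proof of\\[0.5ex] their Spectral Equivalence}
\vspace{2ex}
\begin{center}
Claude\\
Autonomous unpublished manuscript
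\end{center}

\begin{abstract}
This paper gives a short proof of Bartlett's result that, once the node labels of a bipartite network are relaxed to real values, maximum likelihood and maximum co-modularity both lead to spectral co-clustering. The two criteria are diagonal in the same coordinates, where they differ in one coefficient, and the Cauchy--Schwarz inequality maximises both at once. The argument closes a gap in the earlier proofs and yields the fitted connectivity parameters. We extend it to any numbers of groupings, and show by example that the result is false without the relaxation. We also give a short proof, with smaller constants, of the error bound used to choose the numbers of groupings.
\end{abstract}

\section{Introduction}\label{intro}
Communities in a network are commonly found by maximising modularity \citep{newmangirvan}, by fitting a degree-corrected blockmodel \citep{karrer}, or by spectral clustering. Each approach has a counterpart for networks with two types of node \citep{barber,rohe,dhillon,zha}. \citet[Proposition 1]{bartlett} ties these counterparts together: the maximum likelihood solution of a two-valued co-blockmodel is the maximum co-modularity solution, and is found from the singular vectors of the co-Laplacian. His proof treats two co-communities, estimates the node parameters by the degrees, and relaxes the labels $\pm1$ to real vectors on an ellipsoid. It is modelled on the unipartite argument of \citet{newmanspectral}, which is the closest earlier work and the shortest earlier proof that we know. Both authors introduce Lagrange multipliers separately for each criterion, reduce the stationarity equations to eigenvalue problems, and select an eigenvector with the Perron--Frobenius theorem. For the likelihood, both then discard the constant labelling, on the ground that a certain equation in the multipliers need not hold. However, the constant labelling always satisfies that equation, and for some parameter values it is the maximiser.

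Here we dispense with multipliers and stationarity equations. In singular-vector coordinates, one inequality shows that the maximum lies either at the second singular vectors or at a constant labelling. A constant labelling cannot fit better than the model with no co-communities, and this finishes the proof. Two of the ingredients are well known. The coordinates are those of correspondence analysis, and have been used to solve relaxed cut and modularity problems by, among others, \citet{zha}, \citet{bolla} and \citet{do}. The expression of a two-valued likelihood as a modularity with a reweighted null term is taken from \citet{newmanspectral,newmanequiv}; see \citet{arthur} for general block patterns. Our contribution is the comparison with the null model, which both shortens and completes the argument, and its consequences.

The relaxation is an essential part of the result. Read as a claim about exact optimisation over discrete assignments, Bartlett's proposition is false. We prove it in the relaxed sense in which he derives it, and we do not restrict it to two co-communities. Section \ref{two} sets out the definitions and the main result, and Section \ref{many} treats general numbers of groupings. Section \ref{examples} gives examples which mark the limits of these results. The proofs are in the Appendix, which also re-derives the remaining results of \citet{bartlett}, on the numbers of groupings.

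\section{Co-modularity, Likelihood and Spectral Co-clustering}\label{two}
We first fix notation, and define the two criteria and the algorithm. Let $\mathbf{A}\in\{0,1\}^{m\times l}$ be the adjacency matrix between $m$ $X$-nodes and $l$ $Y$-nodes, with $n=\min(m,l)\geq2$. Its row and column sums are the degrees $d^{(X)}_i$ and $d^{(Y)}_j$, which must be positive for the co-Laplacian to be defined. Write $\mathbf{D}^{(X)}$ and $\mathbf{D}^{(Y)}$ for the diagonal matrices of degrees, and $d=\sum_{i,j}A_{ij}$ for the number of edges.

\begin{Definition}[Co-modularity and log-likelihood]\label{critDef}
An assignment divides the $X$-nodes into $k^{(X)}$ groupings and the $Y$-nodes into $k^{(Y)}$ groupings, and declares certain pairs, consisting of one grouping of each type, to be co-communities. Let $\Psi_{ij}=1$ if $i$ and $j$ lie in such a pair, and $\Psi_{ij}=0$ otherwise. The co-modularity is
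\begin{equation}\label{Qdef}
Q=\frac1d\sum_{i,j}\left(A_{ij}-\frac{d^{(X)}_id^{(Y)}_j}{d}\right)\Psi_{ij}.
\end{equation}
For connectivity parameters $\tin>\tout>0$ and positive node parameters $\pi^{(X)}_i$, $\pi^{(Y)}_j$, put $\pi_{ij}=\pi^{(X)}_i\pi^{(Y)}_j$. The Poisson log-likelihood of the degree-corrected co-blockmodel is
\begin{equation}\label{elldef}
\ell=\sum_{i,j}\Big[\Psi_{ij}\big\{A_{ij}\ln(\pi_{ij}\tin)-\pi_{ij}\tin\big\}+(1-\Psi_{ij})\big\{A_{ij}\ln(\pi_{ij}\tout)-\pi_{ij}\tout\big\}\Big].
\end{equation}
\end{Definition}
\noindent
As in \citet[Appendix B]{bartlett}, we take $\pi_{ij}=d^{(X)}_id^{(Y)}_j$. The \emph{null model} has $\tin=\tout=1/d$; its log-likelihood, denoted by $\ell_0$, does not depend on $\Psi$.

\begin{Algorithm}[\citealp{bartlett}, after \citealp{dhillon}]\label{alg}
Given $\mathbf{A}$, $k^{(X)}$ and $k^{(Y)}$:
\begin{enumerate}
\item Form the co-Laplacian $\mathbf{L}=(\mathbf{D}^{(X)})^{-1/2}\mathbf{A}(\mathbf{D}^{(Y)})^{-1/2}$.
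\item Find its singular values $\sigma_1\geq\dots\geq\sigma_n$, and orthonormal bases $(\mathbf{u}_t)_{t\leq m}$ and $(\mathbf{v}_t)_{t\leq l}$ of left and right singular vectors. Put $\bphi_t=\sqrt d\,(\mathbf{D}^{(X)})^{-1/2}\mathbf{u}_t$ and $\bpsi_t=\sqrt d\,(\mathbf{D}^{(Y)})^{-1/2}\mathbf{v}_t$.
\item Cluster the rows of $[\bphi_2,\dots,\bphi_{k^{(X)}}]$ and those of $[\bpsi_2,\dots,\bpsi_{k^{(Y)}}]$, and pair the clusters into co-communities. For two co-communities, divide the nodes by the signs of $\bphi_2$ and $\bpsi_2$, and pair like signs.
\end{enumerate}
\end{Algorithm}
\noindent
The degree rescaling in step 2 is that of \citet{dhillon}. Bartlett's derivation does not distinguish $\bphi_t$ from $\mathbf{u}_t$, or $\bpsi_t$ from $\mathbf{v}_t$; the signs are the same in either case.

We use the inner product $\langle\bs,\bs'\rangle=d^{-1}\sum_id^{(X)}_is_is'_i$ on $\mathbb{R}^m$, and the corresponding one on $\mathbb{R}^l$, for which $(\bphi_t)$ and $(\bpsi_t)$ are orthonormal bases. Since $d^{-1}\bs^\top\mathbf{A}\br$ is the average of $s_ir_j$ over the edges, it is at most $\|\bs\|\|\br\|$ by the Cauchy--Schwarz inequality, with equality at $\bs=\one$, $\br=\one$. Hence $\sigma_1=1$, and we may and do take $\bphi_1=\one$ and $\bpsi_1=\one$.

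Two co-communities are described by labels $s_i,r_j\in\{-1,1\}$, with $\Psi_{ij}=(1+s_ir_j)/2$. The following is the relaxation used by \citet{newmanspectral} and \citet{bartlett}.

\begin{Definition}[Relaxed labellings]\label{relaxDef}
A relaxed labelling is a pair $(\bs,\br)\in\mathbb{R}^m\times\mathbb{R}^l$ with $\|\bs\|=\|\br\|=1$. Its $Q$ and $\ell$ are given by equations \ref{Qdef} and \ref{elldef} with $\Psi_{ij}=(1+s_ir_j)/2$. It is a second singular pair if $\bs=\sum_{t\in T}x_t\bphi_t$ and $\br=\sum_{t\in T}x_t\bpsi_t$ with the same coefficients, where $T=\{2\leq t\leq n:\sigma_t=\sigma_2\}$.
\end{Definition}
\noindent
The second singular pairs are just the possible choices of $(\bphi_2,\bpsi_2)$ in Algorithm \ref{alg}. If $T=\{2\}$ there is only one, up to a common change of sign.

\begin{Proposition}\label{main}
Suppose that $\sigma_2>0$, and write $\eta=(\tin-\tout)/(\ln\tin-\ln\tout)$. Over relaxed labellings:
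\begin{enumerate}
\item[(i)] The maximisers of $Q$ are exactly the second singular pairs.
\item[(ii)] Fix $\tin$ and $\tout$. If $|1-d\eta|<\sigma_2$, then the maximisers of $\ell$ are exactly the second singular pairs. Otherwise, a constant labelling is a maximiser, and no labelling has $\ell>\ell_0$.
\item[(iii)] If $\sigma_2<1$, then the joint maximisers of $\ell$ over labellings and connectivity parameters are exactly the second singular pairs, with
\[
\tin=\frac{1+\sigma_2}{d},\qquad\tout=\frac{1-\sigma_2}{d}.
\]
If $\sigma_2=1$, the supremum is approached at these pairs as the parameters tend to these values.
\end{enumerate}
Thus maximum likelihood and maximum co-modularity select the same labellings, and their signs give the assignment of Algorithm \ref{alg}.
\end{Proposition}
\begin{proof}
The proof is given in Appendix A.
\end{proof}
\noindent
The hypothesis $\sigma_2>0$ is Bartlett's assumption that positive co-modularity is attainable. It excludes only the complete bipartite network, for which $Q$ is identically zero.

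\section{General Numbers of Groupings}\label{many}
Let $\mathbf{C}\in\{0,1\}^{k^{(X)}\times k^{(Y)}}$ mark the pairs of groupings which are co-communities, where $2\leq k^{(X)}\leq m$ and $2\leq k^{(Y)}\leq l$. A grouping may belong to several co-communities, or to none. The indicator vectors of a partition are mutually orthogonal and sum to $\one$, and we relax the problem by keeping only these two properties. This is a degree-weighted, bipartite form of the relaxation of \citet{riolo}, which Bartlett suggests as a route to the general case.

\begin{Definition}[Relaxed assignments]\label{manyDef}
A relaxed assignment consists of matrices $\mathbf{Z}\in\mathbb{R}^{m\times k^{(X)}}$ and $\mathbf{W}\in\mathbb{R}^{l\times k^{(Y)}}$, each having columns which are orthogonal for $\langle\cdot,\cdot\rangle$ and sum to $\one$. Its $Q$ and $\ell$ are computed from $\Psi=\mathbf{Z}\mathbf{C}\mathbf{W}^\top$. The columns $\mathbf{z}_p$ and $\mathbf{w}_q$ have volumes $\mu_p=\langle\mathbf{z}_p,\one\rangle=\|\mathbf{z}_p\|^2$ and $\nu_q=\langle\mathbf{w}_q,\one\rangle=\|\mathbf{w}_q\|^2$. The assignment is spectral if the column spaces of $\mathbf{Z}$ and $\mathbf{W}$ are spanned by $\bphi_1,\dots,\bphi_{k^{(X)}}$ and by $\bpsi_1,\dots,\bpsi_{k^{(Y)}}$, respectively.
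\end{Definition}
\noindent
When $\mathbf{C}$ is the $2\times2$ identity this is the relaxation of Definition \ref{relaxDef}, because $(\one+\bs)/2$ and $(\one-\bs)/2$ are orthogonal exactly when $\|\bs\|=1$. In a spectral assignment, the normalised columns $\mathbf{z}_p/\sqrt{\mu_p}$ and the vectors $\bphi_1,\dots,\bphi_{k^{(X)}}$ are two orthonormal bases of one space, and $\bphi_1$ is constant. Hence the rows of $\mathbf{Z}\diag(\bmu)^{-1/2}$ have the same pairwise distances as the points clustered by Algorithm \ref{alg}, and pose the same $k$-means problem. The same is true of $\mathbf{W}$. Below, $\sigma_{n+1}=0$.

\begin{Proposition}\label{general}
Fix any $\mathbf{C}$, any positive probability vectors $\bmu$ and $\bnu$, and any $\tin>\tout>0$. Among relaxed assignments with volumes $\bmu$ and $\bnu$, the criteria $\ell$ and $Q$ have the same maximisers, and at least one of these is spectral. If $\mathbf{C}$ is the $k\times k$ identity and $\sigma_k>\sigma_{k+1}$, then all of them are spectral.
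\end{Proposition}
\begin{proof}
The proof is given in Appendix B. The device of holding the volumes fixed is used by \citet{newmanpartition} and \citet{riolo}.
\end{proof}
\noindent
The points clustered by Algorithm \ref{alg} do not depend on $\mathbf{C}$, the volumes or the parameters. Therefore, when any of these are optimised as well, neither criterion loses anything by restriction to spectral assignments.

\section{Examples}\label{examples}
The two examples in this section show that neither the second case of Proposition \ref{main}(ii) nor the relaxation can be removed.

\subsection{Fixed connectivity parameters}
Take any network with $\sigma_2>0$, and $\tin>\tout\geq2/d$. Then $\eta>\tout$, and so $|1-d\eta|>1\geq\sigma_2$. By equations \ref{Hdef} and \ref{ellH}, the constant labelling $(\one,-\one)$ has strictly larger likelihood than every second singular pair. This is the case omitted from the earlier proofs.

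\subsection{Discrete assignments}
Let $\mathbf{J}$ be the $5\times5$ matrix of ones, and let
\[
\mathbf{S}=\left(\begin{array}{rrrrr}1&1&1&1&1\\1&1&-1&1&1\\1&1&1&-1&1\\1&1&1&1&-1\\1&1&-1&-1&-1\end{array}\right),\qquad
\mathbf{A}=\frac12\begin{pmatrix}\mathbf{J}+\mathbf{S}&\mathbf{J}-\mathbf{S}\\\mathbf{J}-\mathbf{S}&\mathbf{J}+\mathbf{S}\end{pmatrix}.
\]
All degrees equal $5$, so $\mathbf{L}=\mathbf{A}/5$. The matrix $\mathbf{A}$ acts as $\mathbf{J}$ on vectors $(\mathbf{v},\mathbf{v})$, and as $\mathbf{S}$ on vectors $(\mathbf{v},-\mathbf{v})$. The matrix $\mathbf{S}^\top\mathbf{S}$ has entries $5$ on the diagonal and at positions $(1,2)$ and $(2,1)$, and $1$ elsewhere. It has the eigenvector $\mathbf{v}=(\omega,\omega,1,1,1)$, where $\omega=(3+\sqrt{33})/4$, with eigenvalue $2\omega+7<25$. As both the matrix and the vector are positive, this eigenvalue is simple and is the largest. Hence $\sigma_1>\sigma_2>\sigma_3$, and we may take $\bphi_2$ and $\bpsi_2$ to be positive multiples of $(\mathbf{S}\mathbf{v},-\mathbf{S}\mathbf{v})$ and $(\mathbf{v},-\mathbf{v})$. The smallest entry of $\mathbf{S}\mathbf{v}$ is $2\omega-3>0$, and so Algorithm \ref{alg} separates nodes $1,\dots,5$ from nodes $6,\dots,10$ on each side.

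This places $38$ of the $50$ edges within co-communities. Exchanging $X$-nodes $5$ and $10$ raises the number to $40$ and preserves the volumes. Thus $Q$ increases from $0.26$ to $0.30$, and $\ell$ increases by $2\ln(\tin/\tout)$. The increase in $\ell$ is the same for arbitrary node parameters, provided that $\pi^{(X)}_5$ and $\pi^{(X)}_{10}$ are exchanged too. Among discrete assignments, therefore, the output of Algorithm \ref{alg} maximises neither criterion.

\section{Conclusion}
We have shown that the relaxed likelihood and the relaxed co-modularity differ only in the weight that they give to the constant direction. For two co-communities, that direction is dominated whenever the model can improve on the null, and in particular at the fitted parameters. For general numbers of groupings, its contribution is determined by the volumes. In both cases the two criteria lead to the points which spectral co-clustering uses, whilst the final rounding of those points remains an approximation.

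\clearpage
\section*{Appendix}

\subsection*{Appendix A: Proof of Proposition \ref{main}}
A relaxed labelling has coordinates $x_t=\langle\bs,\bphi_t\rangle$ and $y_t=\langle\br,\bpsi_t\rangle$, with $\sum x_t^2=\sum y_t^2=1$. For real $c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Hdef}
H_c(\bs,\br):=c\,x_1y_1+\sum_{t=2}^n\sigma_tx_ty_t\leq\Big(c^2y_1^2+\sum_{t=2}^n\sigma_t^2y_t^2\Big)^{1/2}\leq\max(|c|,\sigma_2).
\end{equation}
If $|c|\geq\sigma_2$, the bound is attained at one of the constant labellings $(\one,\pm\one)$. If $|c|<\sigma_2$, it is attained exactly when $(y_t)$ is supported on $T$ and $x_t=y_t$ there, that is, at the second singular pairs.

The singular value decomposition reads $d^{-1}\bs^\top\mathbf{A}\br=H_1(\bs,\br)$. Therefore
\[
E:=\frac1{d^2}\sum_{i,j}d^{(X)}_id^{(Y)}_j\Psi_{ij}=\frac{1+x_1y_1}{2},\qquad Q=\frac{1+H_1}{2}-E=\frac{H_0}{2},
\]
and (i) is the case $c=0$.

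Put $a=d\tin$, $b=d\tout$ and $g(u)=u-1-\ln u\geq0$. For any $\Psi$ we have $d^{-1}\sum_{i,j}A_{ij}\Psi_{ij}=Q+E$, and so equation \ref{elldef} becomes
\begin{align}
(\ell-\ell_0)/d&=(Q+E)\ln a+(1-Q-E)\ln b-Ea-(1-E)b+1\nonumber\\
&=Q\ln(a/b)-E\,g(a)-(1-E)\,g(b).\label{ellQ}
\end{align}
Inserting the values of $Q$ and $E$,
\begin{equation}\label{ellH}
2(\ell-\ell_0)/d=\ln(a/b)\,H_c-g(a)-g(b),\qquad\text{where }c=\frac{g(b)-g(a)}{\ln(a/b)}=1-d\eta.
\end{equation}
Thus $\ell$ has the same maximisers as $H_c$. A constant labelling has $Q=0$ and $E\in\{0,1\}$, so it has $\ell\leq\ell_0$ by equation \ref{ellQ}. This proves (ii).

At a second singular pair, equation \ref{ellH} reads
\[
2(\ell-\ell_0)/d=\{(1+\sigma_2)\ln a-a\}+\{(1-\sigma_2)\ln b-b\}+2.
\]
This has its unique maximum at $a=1+\sigma_2$, $b=1-\sigma_2$ (a limit if $\sigma_2=1$), where it exceeds its value $0$ at $a=b=1$. By (ii), any other labelling either has $\ell\leq\ell_0$, or is strictly worse than a second singular pair with the same parameters. This proves (iii).\qed

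\subsection*{Appendix B: Proof of Proposition \ref{general}}
The volumes determine $E=\bmu^\top\mathbf{C}\bnu$, and so $\ell$ is a strictly increasing function of $Q$ by equation \ref{ellQ}. It remains to maximise $Q$.

Let $k=\min(k^{(X)},k^{(Y)})$ and $\mathbf{K}=\diag(\bmu)^{1/2}\,\mathbf{C}\diag(\bnu)^{1/2}$. Consider the unit vectors $\balpha_1=(\sqrt{\mu_p})_p$ and $\bbeta_1=(\sqrt{\nu_q})_q$. A singular value decomposition of $\mathbf{K}$, regarded as a bilinear form on $\balpha_1^\perp\times\bbeta_1^\perp$, extends them to Euclidean orthonormal bases $(\balpha_t)$ and $(\bbeta_u)$. For $t,u\geq2$, the numbers $\balpha_t^\top\mathbf{K}\bbeta_u$ then vanish unless $t=u$, when they are $\tau_2\geq\dots\geq\tau_k\geq0$. Define
\[
\bs_t=\mathbf{Z}\diag(\bmu)^{-1/2}\balpha_t,\qquad\br_u=\mathbf{W}\diag(\bnu)^{-1/2}\bbeta_u.
\]
This is a bijection from relaxed assignments with the given volumes to pairs of orthonormal systems $(\bs_t)_{t\leq k^{(X)}}$, $(\br_u)_{u\leq k^{(Y)}}$ with $\bs_1=\one$ and $\br_1=\one$. Under it, $\Psi=\sum_{t,u}(\balpha_t^\top\mathbf{K}\bbeta_u)\bs_t\br_u^\top$. Now $Q$ is linear in $\Psi$ and takes the value $H_0(\bs,\br)$ at $\bs\br^\top$, which is zero if either vector is constant. Hence, with $\tau_{k+1}=0$,
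\[
Q=\sum_{t=2}^k\tau_tH_0(\bs_t,\br_t)=\sum_{j=2}^k(\tau_j-\tau_{j+1})R_j,\qquad R_j=\sum_{t=2}^jH_0(\bs_t,\br_t).
\]
We bound $R_j$ by the usual argument for the inequality of \citet{fan}. Put $w_u=\frac12\sum_{t=2}^j\big(\langle\bs_t,\bphi_u\rangle^2+\langle\br_t,\bpsi_u\rangle^2\big)$. Bessel's inequality gives $w_u\leq1$ and $\sum_{u=2}^nw_u\leq j-1$, so that $\sum_{u>j}w_u\leq\sum_{u=2}^j(1-w_u)$. Therefore
\begin{equation}\label{kyfan}
R_j\leq\sum_{u=2}^n\sigma_uw_u\leq\sum_{u=2}^j\sigma_u-\sum_{u=2}^j(\sigma_u-\sigma_{j+1})(1-w_u)\leq\sum_{u=2}^j\sigma_u.
\end{equation}
The spectral assignment with $\bs_t=\bphi_t$ and $\br_u=\bpsi_u$ gives equality for every $j$, and so it maximises $Q$.

Finally, let $\mathbf{C}$ be the identity. If $\bbeta\perp\bbeta_1$ and $\mathbf{K}\bbeta=\lambda\balpha_1$, then $\bbeta$ has entries $\lambda/\sqrt{\nu_p}$, so $0=\bbeta^\top\bbeta_1=k\lambda$ and $\bbeta=\mathbf{0}$. Thus $\tau_k>0$, and every maximiser gives equality in \ref{kyfan} for $j=k$. When $\sigma_k>\sigma_{k+1}$ this forces $w_2=\dots=w_k=1$, which places $\bphi_2,\dots,\bphi_k$ in the column space of $\mathbf{Z}$, and $\bpsi_2,\dots,\bpsi_k$ in that of $\mathbf{W}$.\qed

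\subsection*{Appendix C: Choosing the Numbers of Groupings}
\citet[Lemma 1 and Proposition 2]{bartlett} chooses $k^{(X)}$ and $k^{(Y)}$ by minimising a bound on the mean integrated squared error (MISE) of an oracle estimator, adapted from \citet{olhede}. Those proofs bound the means, variances and covariances of the entries of the ordered adjacency matrix. We instead condition on the latent positions, as in the error decomposition of \citet{klopp}, so that the edges are independent.

\begin{Definition}[Anisotropic graphon and oracle estimator]\label{graphonDef}
Let $f\geq0$ have integral $1$ over $(0,1)^2$, and suppose that for some $M,\gamma>0$,
\begin{equation}\label{lip}
|f(x,y)-f(x',y')|^2\leq M^2\left\{\gamma^2(x-x')^2+\gamma^{-2}(y-y')^2\right\}.
\end{equation}
Let $\rho>0$ satisfy $\rho f\leq1$. Let $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_l$ be independent and uniform on $(0,1)$, and given these let the $A_{ij}$ be independent Bernoulli variables with means $\rho f(\xi_i,\zeta_j)$. Sort the nodes by their latent positions, and divide them into consecutive groupings of sizes $h_X=m/k^{(X)}$ and $h_Y=l/k^{(Y)}$, assumed to be integers. With $\bar A_{p,q}$ the average of $\mathbf{A}$ over block $(p,q)$, define
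\[
\hat f(x,y)=\rho^{-1}\bar A_{\lceil k^{(X)}x\rceil,\lceil k^{(Y)}y\rceil},\qquad\mathrm{MISE}=\mathbb{E}\iint(\hat f-f)^2\,dx\,dy.
\]
\end{Definition}
\noindent
This is the setting of \citet[Appendix D]{bartlett}: equation \ref{lip} says that his equi-smooth graphon has Lipschitz constant $M$. His statement writes $\hat\rho$ in the estimator, but his proof uses $\rho$, as does the oracle of \citet{olhede}.

\begin{Lemma}\label{mise}
In the setting of Definition \ref{graphonDef}, for all $m$ and $l$,
\[
\mathrm{MISE}\leq\frac{M^2}{6}\left\{\gamma^2\frac{h_X^2}{m^2}+\frac1{\gamma^2}\frac{h_Y^2}{l^2}\right\}+\frac{M^2}{6}\left\{\frac{\gamma^2}{m}+\frac{1}{\gamma^2l}\right\}+\frac1{\rho h_Xh_Y}.
\]
\end{Lemma}
\begin{proof}
The proof is given in Appendix D.
\end{proof}
\noindent
This implies Bartlett's Lemma 1, in which the three coefficients $\frac16$, $\frac16$ and $1$ are replaced by $1$, $\frac12+o(1)$ and $1+o(1)$. Write $\kappa$ for the first coefficient, so that $\kappa=1$ in his bound and $\kappa=\frac16$ in ours.

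\begin{Proposition}\label{numbers}
Over positive real values, and omitting the $o(1)$ terms, each bound is minimised at
\[
k^{(X)}=\gamma\,(2\kappa\rho M^2ml)^{1/4},\qquad k^{(Y)}=\gamma^{-1}(2\kappa\rho M^2ml)^{1/4}.
\]
\end{Proposition}
\begin{proof}
Put $N=k^{(X)}k^{(Y)}$. The terms which depend on the numbers of groupings are
\[
\kappa M^2\left\{\left(\frac{\gamma}{k^{(X)}}\right)^2+\left(\frac1{\gamma k^{(Y)}}\right)^2\right\}+\frac{N}{\rho ml}\geq\frac{2\kappa M^2}{N}+\frac{N}{\rho ml},
\]
with equality exactly when $k^{(X)}=\gamma^2k^{(Y)}$. The right-hand side is least at $N^2=2\kappa\rho M^2ml$.
\end{proof}

\subsection*{Appendix D: Proof of Lemma \ref{mise}}
Independently of the network and its latent positions, draw $(x,y)$ uniformly from $(0,1)^2$, and then draw a pair of ranks $(I,J)$ uniformly from block $(\lceil k^{(X)}x\rceil,\lceil k^{(Y)}y\rceil)$. Let $U=\xi_{(I)}$ and $V=\zeta_{(J)}$ be the corresponding order statistics. Since $(I,J)$ is uniform over all pairs of ranks, $(U,V)$ is uniform on $(0,1)^2$, and so $\mathbb{E}f(U,V)=1$.

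Given $(x,y,\xi,\zeta)$, the variable $\rho\hat f(x,y)$ is an average of $h_Xh_Y$ independent Bernoulli variables. Hence $\hat f(x,y)$ has conditional mean $F=\mathbb{E}\{f(U,V)\mid x,y,\xi,\zeta\}$ and conditional variance at most $F/(\rho h_Xh_Y)$. By Jensen's inequality and equation \ref{lip},
\begin{align}
\mathrm{MISE}&\leq\mathbb{E}\{f(x,y)-f(U,V)\}^2+\frac{\mathbb{E}F}{\rho h_Xh_Y}\nonumber\\
&\leq M^2\left\{\gamma^2\,\mathbb{E}(x-U)^2+\gamma^{-2}\,\mathbb{E}(y-V)^2\right\}+\frac1{\rho h_Xh_Y}.\label{miseSplit}
\end{align}
Let $\bar x=(\lceil k^{(X)}x\rceil-\frac12)/k^{(X)}$ be the midpoint of the interval containing $x$, for which $\mathrm{Cov}(x,\bar x)=\mathrm{Var}(\bar x)=(1-h_X^2/m^2)/12$. Because $\mathbb{E}\xi_{(i)}=i/(m+1)$, we have $\mathbb{E}(U\mid x)=(m\bar x+\frac12)/(m+1)$. Both $x$ and $U$ are uniform, and therefore
\[
\mathbb{E}(x-U)^2=\frac16-2\,\mathrm{Cov}(x,U)=\frac16-\frac{m}{6(m+1)}\left(1-\frac{h_X^2}{m^2}\right)=\frac{1+h_X^2/m}{6(m+1)}\leq\frac16\left(\frac{h_X^2}{m^2}+\frac1m\right).
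\]
The same calculation applies to $\mathbb{E}(y-V)^2$, and substitution into \ref{miseSplit} completes the proof.\qed

\end{document}
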